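\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{Def}{Definition}
\newtheorem{exa}{Example}

\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\Ent}{\mathsf S}
\newcommand{\Id}{\mathbf 1}
\newcommand{\Hpg}{H_{\mathrm{pg}}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Elias and MRRW bounds for linear Boolean classification\\
on every annulus of linear width}
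\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe, Alon, Bandeira and Sandon conjectured that the least codimension of a subspace of $\F_2^n$ with no weight in $[\alpha n,\beta n]$ is $n(1-\alpha)\tilde H(\beta/(1-\alpha))+o(n)$, where $\tilde H(\delta)$ is the unknown optimal redundancy of a linear code of relative distance $\delta$. They proved this for $\beta\ge 2\alpha$. This paper shows that, for all fixed $0<\alpha<\beta\le 1$, the conjectured expression is a lower bound once $\tilde H$ is replaced by any estimate given by the ``pretty good criterion'' of Alrabiah and Guruswami. These estimates include the Elias--Bassalygo bound, both MRRW bounds, and recent improvements of the latter. The corresponding statement for non-linear sets is false. The proof shows that a gap in the weights confines the uncertainty of a decoder to about $2\alpha n$ coordinates. The conjecture for the true function $\tilde H$ is not settled in general.
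\end{abstract}

\section{Introduction}
An unknown vector of $\F_2^n$ lies in one of two known classes $S_1$ and $S_2$. We may ask for parities of its coordinates, all chosen in advance. The answers always reveal the class precisely when the kernel of the query matrix misses $S_1+S_2$. This is the linear Boolean classification problem of Abbe, Alon, Bandeira and Sandon \cite{AABS}. Two instances, with $n$ a large multiple of $100$, show what is at stake here.

\begin{exa}
$S_1=\{0\}$, and $S_2$ consists of the non-zero vectors of weight at most $0.26n$.
\end{exa}
The kernel must be a code of distance more than $0.26n$. By the Gilbert--Varshamov (GV) bound, $0.827n$ queries suffice. By the first bound of McEliece, Rodemich, Rumsey and Welch (MRRW) \cite{MRRW}, $0.667n$ are needed.

\begin{exa}\label{ex2}
$S_1$ consists of the vectors of weight at most $0.01n$, and $S_2$ of those of weight $n/4$.
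\end{exa}
Now only the weights in $[0.24n,0.26n]$ are forbidden. The construction of \cite{AABS} uses fewer than $0.705n$ queries. How many are needed? The kernel may contain exponentially many sparse vectors, so bounds that assume a minimum distance do not apply. Bounds for arbitrary sets with forbidden distances do apply, but they cannot give more than $0.471n$ (Section \ref{counter}). It follows from this paper that $0.629n$ queries are needed.

\subsection{Results}
Let $w(x)$ be the Hamming weight of $x$, and let $A(a,b,n)=\{x\in\F_2^n: a\le w(x)\le b\}$. Let $m^*(a,b,n)$ be the least codimension of a subspace that misses this annulus. Computing it is a case of the critical problem of Crapo and Rota \cite{CR}. Adjoining $a-1$ unconstrained coordinates to a code gives $m^*(a,b,n)\le m^*(1,b,n-a+1)$. It is proved in \cite{AABS} that equality holds for $b\ge 2a-2$, and that it fails for some annuli of bounded width. Conjecture 3 of that paper asserts that, for all $\alpha<\beta$,
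\begin{align}\label{conj}
m^*(\alpha n,\beta n,n)=n(1-\alpha)\,\tilde H\Big(\frac{\beta}{1-\alpha}\Big)+o(n),
\end{align}
where $\tilde H(\delta)$ is the optimal redundancy, per coordinate, of a linear code of relative distance $\delta$.

The function $\tilde H$ is unknown. It is at most the binary entropy $H$, which we set equal to $1$ beyond $1/2$. It is at least a function $\Hpg$ that comes from the pretty good criterion of Alrabiah and Guruswami \cite{AG} (Definition \ref{defpg}). Our main result (Theorem \ref{main}) is that, for all fixed $0<\alpha<\beta\le1$,
\begin{align}\label{result}
m^*(\alpha n,\beta n,n)\ \ge\ n(1-\alpha)\,\Hpg\Big(\frac{\beta}{1-\alpha}\Big)-o(n).
\end{align}
Thus the room for improving on the construction of \cite{AABS} is no larger than the room that this criterion leaves for improving the code inside it.

For $0<\delta\le 1/2$, the Elias--Bassalygo bound and the first MRRW bound give
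\begin{align}\label{explicit}
\Hpg(\delta)\ge\max\Big\{H\Big(\tfrac{1-\sqrt{1-2\delta}}{2}\Big),\ 1-H\Big(\tfrac12-\sqrt{\delta(1-\delta)}\Big)\Big\}.
\end{align}
In particular $\Hpg(\delta)\ge H(\delta)/2$ for all $\delta$, and $\Hpg(\delta)=H(\delta)=1$ for $\delta\ge1/2$. For thin annuli, with $\beta$ slightly above $\alpha$, one obtains the following asymptotic bounds on $m^*/n$.
\begin{center}
\begin{tabular}{l|cccc}
$\alpha$ & $0.15$ & $0.20$ & $0.25$ & $0.30$\\ \hline
lower bound, from \eqref{result} and \eqref{explicit} & $0.403$ & $0.516$ & $0.609$ & $0.667$\\
upper bound, from \cite{AABS} and GV & $0.572$ & $0.650$ & $0.689$ & $0.690$
\end{tabular}
\end{center}
We do not prove \eqref{conj} in general, since $\tilde H$ may exceed $\Hpg$.

When $b\ge 2a-2$, the sparse vectors of a kernel form a subspace, and shortening removes them. For thinner annuli this can fail (Proposition \ref{noshort}), and we prove a substitute (Proposition \ref{local}). Send a random kernel vector through a channel whose bit error rate, in the sense of \cite{AG}, is below $\beta$. Then, outside a set of about $2\alpha n$ coordinates, only $o(n)$ bits of uncertainty remain.

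To see this, we repeatedly add a little noise to the output and try to undo it. Decoding after $t$ rounds gives a random error vector in the kernel. The least weight that it takes with non-negligible probability is a \emph{concave} function of $t$. It therefore moves in small steps and cannot cross the annulus. On the other hand, the error eventually has density $1/2$ on the uncertain coordinates, so there are few of them.

As a by-product, the relative weights of long cyclic codes of a fixed rate above $1-\Hpg(\delta)$ become dense in $[\delta,1/2]$ (Corollary \ref{cyclic}).

\subsection{Background on forbidden weights and rate bounds}
Sets with a forbidden distance were studied by Frankl and Wilson \cite{FW}, Frankl and R\"odl \cite{FR}, and Keevash and Long \cite{KL}. For subspaces, Enomoto, Frankl, Ito and Nomura \cite{EFIN} proved the following, which we will use (see also \cite[(3.1)]{Sid}).
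\begin{quote}
(EFIN) \emph{If $k\ge2$ is even, a binary linear code of length less than $2k$ with no word of weight $k$ has dimension less than $k$.}
\end{quote}
Further results on a single forbidden weight, notably when it is constant or close to $n/2$, are in \cite{BCZ,Sid}. We know of no earlier bound of Elias or MRRW strength for annuli with $\beta<2\alpha$.

For ordinary codes, the MRRW bounds were first improved in 2026. Alrabiah and Guruswami \cite{AG} derive the Plotkin, Elias--Bassalygo and both MRRW bounds from a single criterion on channels with quantum outputs, and they find channels that do strictly better at every $\delta\in(0,1/2)$. Gay, Jeronimo and Liu \cite{GJL} develop a hierarchy of such channels. Salmon \cite{Sal1} shows that this hierarchy reaches the optimum of Delsarte's linear program at $\delta=1/2-1/\pi$; see \cite{Sal1,Sal2} for that program and for concurrent work of OpenAI. Every one of these channels can be used in \eqref{result}.

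Our decoder, and the bound on its initial error in Lemma \ref{chain}(ii), come from \cite{AG}. The idea that a gap in distances traps a slowly moving process is familiar from the overlap gap property \cite{Gam}.

\section{Preliminaries and ``the pretty good criterion''}
Logarithms are in base $2$. A \emph{state} is a positive semidefinite matrix of trace one, and $\Ent(\rho)=-\tr\rho\log\rho$ is its entropy. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms.

\subsection{Channels}
\begin{Def}\label{defpg}
A \emph{channel} $W=(\tau,Z)$ consists of a $d\times d$ state $\tau$ and a unitary $Z$ with $Z^2=\Id$. On input $x\in\F_2$ it outputs $Z^x\tau Z^x$. With $\bar\tau=(\tau+Z\tau Z)/2$, its capacity and bit error rate are
\[
C(W)=\Ent(\bar\tau)-\Ent(\tau),\qquad
p(W)=\tfrac12\tr\big(\tau\,\bar\tau^{-1/2}\,Z\tau Z\,\bar\tau^{-1/2}\big),
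\]
where inverses are taken on the support. We put $\Hpg(\delta)=\sup\{1-C(W):p(W)<\delta\}$.
\end{Def}
The pretty good criterion \cite[Theorem 1]{AG} says that a code of relative distance $\delta>p(W)$ has rate at most $C(W)+o(1)$. Any pair of output states can be put in the above form, with the same two parameters, by doubling the dimension \cite[footnote 2]{AG}. Three examples will be used.
\begin{itemize}
\item The binary symmetric channel with crossover probability $q$ has $p=2q(1-q)$ and $C=1-H(q)$.
\item If $\tau$ projects on $(\sqrt{1-q},\sqrt q)$ and $Z=\diag(1,-1)$, with $q\le 1/2$, then $p=\frac12-\sqrt{q(1-q)}$ and $C=H(q)$.
\item The erasure channel with erasure probability $\e$ has $p=\e/2$.
\end{itemize}
The first two give \eqref{explicit}. Expanding the definition shows that
\begin{align}\label{bias}
1-2p(W)=\tr\big(B\,\bar\tau^{-1/2}B\,\bar\tau^{-1/2}\big),\qquad B=(\tau-Z\tau Z)/2.
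\end{align}

For $0<\eta<1$, the depolarizing map is $\cN_1(B)=(1-\eta)B+\eta\,(\tr B)\Id/d$. It commutes with unitary conjugation. The matrix $B$ in \eqref{bias} is traceless and lives on the support of $\bar\tau$, and $\cN_1$ preserves the eigenvectors of $\bar\tau$. So for fixed $s$, the bit error rate of $(\cN_1^s\tau,Z)$ tends to $p(W)$ as $\eta\to0$.

\subsection{Subspaces sent through channels}
Let $V$ be a subspace of $\F_2^n$ and let $W_i=(\tau_i,Z_i)$, $i\in[n]$, be channels. Padding with zeros, we may assume that they have a common dimension $d$. Put $\rho=\bigotimes_i\tau_i$ and $Z^v=\bigotimes_iZ_i^{v_i}$. For a matrix $B$ and a subspace $U\subseteq\F_2^n$, put
\[
B^v=Z^vBZ^v,\qquad \rho_U=\E_{v\in U}\,\rho^v .
\]
Call $B$ \emph{$U$-invariant} if $B^v=B$ for all $v\in U$. In that case
\begin{align}\label{inv}
\tr(\rho B)=\tr(\rho_UB).
\end{align}
For $K\subseteq[n]$ let $\chi_K(v)=\prod_{i\in K}(-1)^{v_i}$. We say that $B$ has \emph{type $K$} if $B^v=\chi_K(v)B$ for all $v\in V$.

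Let $X$ be uniform in $V$, and let $Y$ be the output system, which is in state $\rho^X$. We use the standard properties of the conditional entropies $\Ent(X_J\mid Y,X_K)$; see \cite[Chapter 11]{Wilde}. They lie in $[0,|J|]$ and obey the chain rule. They do not increase under further conditioning. They do not decrease when a completely positive trace-preserving (CPTP) map is applied to $Y$. Note also that $\Ent(Y\mid X_J)=\Ent(\rho_U)$ for $U=\{v\in V:v_J=0\}$.

\subsection{Typical projections}
The \emph{$\gamma$-typical projection} of $\rho_U$ is its spectral projection on the eigenvalues between $2^{-\Ent(\rho_U)-\gamma n}$ and $2^{-\Ent(\rho_U)+\gamma n}$. It is $U$-invariant. We will use twice the estimate
\begin{align}\label{count}
\sum_{j\le\theta n}\binom nj d^{2j}\le 2^{H(\theta)n}d^{2\theta n}\qquad(0<\theta\le 1/2).
\end{align}

\begin{lemma}\label{typical}
For all $d$ and $\gamma>0$ there is $c(d,\gamma)>0$ such that the following holds when $n$ is large in terms of $d$ and $\gamma$. For all channels of dimension $d$ and all subspaces $U$, the $\gamma$-typical projection $Q$ of $\rho_U$ satisfies $\tr\rho_U(\Id-Q)\le 2^{-c(d,\gamma)n}$.
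\end{lemma}
This is a consequence of the quantum blowing-up lemma of Osborne and Winter \cite{OW}. We include a proof by the polynomial method, in the style of \cite{AM}; polynomials of the kind used go back to \cite{KLS}.

\begin{proof}
Choose $\theta>0$ so that \eqref{count} is at most $2^{\gamma n/3}$. Let $k=\lfloor\theta n/2\rfloor$ and $r=\lfloor\theta'n\rfloor$ with $0<\theta'\le\theta/2$. With $\mathrm{Ch}_k$ the Chebyshev polynomial, put
\[
f(x)=\frac{\mathrm{Ch}_k\big((n-x)/(n-r)\big)}{\mathrm{Ch}_k\big(n/(n-r)\big)}\prod_{i=1}^r\Big(1-\frac xi\Big).
\]
Then $\deg f\le\theta n$, $f(0)=1$, and $|f(j)|\le 2\binom nr(1+\sqrt{2r/n})^{-k}$ for $j=1,\dots,n$. For $\theta'$ small enough, this is at most $2^{-c_1n}$ with $c_1>0$.

Let $\psi=\bigotimes\psi_i$, where the unit vector $\psi_i\in\C^d\otimes\C^d$ purifies $\tau_i$, and let $\Delta=\sum_i(\Id-\psi_i\psi_i^*)$. The eigenvalues of $\Delta$ lie in $\{0,\dots,n\}$ and its kernel is spanned by $\psi$. So $\|f(\Delta)-\psi\psi^*\|\le2^{-c_1n}$.

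For a projection $P$ on $(\C^d)^{\otimes n}$, let $P^+$ project on the span of the ranges of the matrices $BP$, where $B$ acts on at most $\theta n$ tensor factors. Then $\rank P^+\le2^{\gamma n/3}\rank P$, and $P^+$ is $U$-invariant if $P$ is. Since $\deg f\le \theta n$, we have $(\Id-P^+)f(\Delta)P=0$, with the projections acting trivially on the purifying factors. Hence
\begin{align}\label{blow}
\tr(\rho P)\cdot\tr\rho(\Id-P^+)=\|(\Id-P^+)\psi\psi^*P\|^2\le2^{-2c_1n}.
\end{align}

Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\rho_U$, and let $L=-\log\lambda_j$ with probability $\lambda_j$. Thus $\E L=\Ent(\rho_U)$. Let $x$ be least with $\Pr(L\le x)\ge2^{-c_1n}$, and let $P$ project on the eigenvalues that are at least $2^{-x}$. Then $\rank P\le2^x$, and \eqref{inv} and \eqref{blow} give
\[
\Pr(L>x+2\gamma n/3)\le\tr\rho_U(\Id-P^+)+2^{-x-2\gamma n/3}\rank P^+\le2^{-c_1n}+2^{-\gamma n/3}.
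\]
So $L\in[x,x+2\gamma n/3]$ except with exponentially small probability. Finally, $\Pr(L>n\log d+y)\le2^{-y}$, whence $x=O(n)$ and $\E L^2=O(n^2)$. Therefore $\E L$ is within $o(1)$ of this interval.
\end{proof}

\subsection{The Petz map}
A positive definite state $\sigma$ defines a real inner product on Hermitian matrices,
\[
\langle B,B'\rangle_\sigma=\tr(B\,\sigma^{-1/2}B'\sigma^{-1/2}).
\]
Let $\cE$ be a CPTP map such that $\sigma'=\cE(\sigma)$ is positive definite, and let $\cE^\dagger$ be its adjoint for the trace pairing. The Petz map \cite{Petz}
\[
\cR(B)=\sigma^{1/2}\,\cE^\dagger\big(\sigma'^{-1/2}B\sigma'^{-1/2}\big)\,\sigma^{1/2}
\]
is CPTP, sends $\sigma'$ to $\sigma$, and satisfies $\langle\cR B,B'\rangle_\sigma=\langle B,\cE B'\rangle_{\sigma'}$. So $\cR\cE$ is self-adjoint and positive semidefinite. It also contracts the trace norm, so its eigenvalues lie in $[0,1]$. In particular
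\begin{align}\label{dpi}
\|\cE B\|_{\sigma'}\le\|B\|_\sigma .
\end{align}

\section{Results}
\begin{thm}\label{main}
Fix $0<\alpha<\beta\le1$ and a channel $W$ with $p(W)<\beta/(1-\alpha)$. Then every subspace $V\subseteq\F_2^n$ that misses $A(\alpha n,\beta n,n)$ satisfies
\[
\dim V\le\alpha n+(1-\alpha)n\,C(W)+o(n).
\]
Consequently $m^*(\alpha n,\beta n,n)\ge n(1-\alpha)\Hpg(\beta/(1-\alpha))-o(n)$.
\end{thm}

The main step is the following.

\begin{prop}\label{local}
Fix $0<\alpha<\beta\le1$, $p<\beta$, $0<\kappa<1$ and a finite family of channels, and let $n$ be large in terms of these. Suppose that the subspace $V$ misses $A(\alpha n,\beta n,n)$, and that $W_1,\dots,W_n$ belong to the family and satisfy $\sum_ip(W_i)\le pn$. Then there is $T\subseteq[n]$ with
\[
|T|\le(2\alpha+\kappa)n\qquad\text{and}\qquad\Ent(X_{T^c}\mid Y)\le\kappa n .
\]
\end{prop}

We first derive the theorem from it by an exchange argument.

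\begin{proof}[Proof of Theorem \ref{main}]
For each $n$ take $V$ of largest dimension. Fix $\e>0$ with $\alpha+2\e<1$ and $(1-\alpha)p(W)+\e/2<\beta$. Let $Y$ be the output when $W$ is used on every coordinate, and put $\Phi(I)=\Ent(X\mid Y,X_I)$. Among the sets of size $\lceil(\alpha+2\e)n\rceil$, let $I$ minimize $\Phi$.

\begin{claim}\label{exchange}
$\Phi(I)=o(n)$.
\end{claim}
\begin{proof}[Proof of Claim \ref{exchange}]
Apply Proposition \ref{local} with $W$ outside $I$ and the erasure channel of parameter $\e$ on $I$, letting $\kappa\to0$ slowly. It gives a set $T$ with $|T|\le2\alpha n+o(n)$ and
\begin{align}\label{erased}
\E_E\,\Ent(X_{T^c}\mid Y_{I^c},X_{I\setminus E})=o(n),
\end{align}
where $E$ contains each element of $I$ independently with probability $\e$.

Let $U$ be the subspace of vectors of $V$ supported in $T$. The least even integer above $\max(\alpha n,|T|/2)$ equals $\alpha n+o(n)$, so it is a forbidden weight for large $n$. By (EFIN), $\dim U\le\alpha n+o(n)$. Choose $I_0\subseteq I$ with $|I_0|\le\dim U$ such that every vector of $U$ vanishing on $I_0$ vanishes on $I$. Then $X_I$ is a function of $(X_{T^c},X_{I_0})$, and $|I\setminus I_0|\ge\e n$ for large $n$.

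By the inequalities of Markov and Chebyshev, we can fix $E$ so that the entropy in \eqref{erased} is $o(n)$ and $|E\setminus I_0|\ge\e^2n/2$. Let $I'=(I\setminus E)\cup I_0$. Then $|I'|\le|I|-\e^2n/2$, and
\[
\Phi(I')=\Ent(X_{T^c}\mid Y,X_{I'})+\Ent(X\mid Y,X_{I'},X_{T^c})\le o(n)+\Phi(I).
\]
Split $[n]$ into $M=\lceil3/\e^2\rceil$ parts of size at most $\e^2n/2$. By subadditivity, some part $D$ has $\Ent(X_D\mid Y,X_{I'})\ge\Phi(I')/M$. Since $|I'\cup D|\le|I|$ and $\Phi$ is non-increasing, the choice of $I$ gives
\[
\Phi(I)\le\Phi(I'\cup D)\le(1-1/M)\,\Phi(I')\le(1-1/M)\,\Phi(I)+o(n).\qedhere
\]
\end{proof}

Let $V'=\{v\in V:v_I=0\}$. By the chain rule,
\[
\dim V=\Ent(X_I)+\big[\Ent(\rho_{V'})-\Ent(\rho)\big]+\Phi(I).
\]
Each one-coordinate marginal of $\rho_{V'}$ is $\tau$ or $\bar\tau$, and it is $\tau$ on $I$. By subadditivity, the bracket is at most $(n-|I|)C(W)$. Hence $\dim V\le(\alpha+2\e)n+(1-\alpha)nC(W)+o(n)$, and $\e$ can be taken arbitrarily small.
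\end{proof}

When the code is transitive, no term $\alpha n$ is needed.

\begin{corol}\label{cyclic}
Fix $0<\alpha<\beta\le1/2$ and $R>1-\Hpg(\beta)$. For large $n$, every linear code of length $n$ and rate at least $R$ whose automorphism group is transitive on the coordinates has a word of weight in $[\alpha n,\beta n]$.
\end{corol}
\begin{proof}
Take $W$ with $p(W)<\beta$ and $C(W)<R$, so that $\Ent(X\mid Y)\ge(R-C(W))n$. Suppose that there is no such word, and take $T$ from Proposition \ref{local}. The function $J\mapsto\Ent(X_J\mid Y)$ is submodular and invariant under the group. Shearer's inequality, applied to the images of $T^c$, gives
\[
\kappa n\ge\Ent(X_{T^c}\mid Y)\ge\frac{|T^c|}{n}\,\Ent(X\mid Y)\ge(1-2\alpha-\kappa)(R-C(W))n.
\]
This is false for small $\kappa$.
\end{proof}

The rest of this section proves Proposition \ref{local}.

\subsection{A sequence of random codewords}\label{secchain}
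In this subsection and the next, $V$ is any subspace and all the $\tau_i$ are positive definite. Fix $0<\eta<1$, and put
\[
\cN=\cN_1^{\otimes n},\qquad\rho'=\cN(\rho),\qquad\sigma=\rho_V,\qquad\sigma'=\cN(\sigma)=\rho'_V .
\]
Note that $\cN^\dagger=\cN$. Let $\cR$ be the Petz map of $\cN$ and $\sigma$, and let $\cP=\cR\cN$. All three maps commute with $B\mapsto B^v$ for $v\in V$. For integers $t\ge0$ define
\begin{align}\label{nu}
\nu_t(v)=\frac1{|V|}\langle\rho^v,\cP^t\rho\rangle_\sigma,\qquad v\in V .
\end{align}
The matrices $\sigma^{-1/2}\rho^v\sigma^{-1/2}/|V|$ are positive semidefinite and sum to $\Id$; they form the pretty good measurement. So $\nu_t$ is a probability distribution on $V$. Let $u_t$ have law $\nu_t$.

\begin{lemma}\label{chain}
\begin{itemize}
\item[(i)] For $\theta>0$, the numbers $G_t=\E\,2^{-\theta w(u_t)}$ satisfy $G_t^2\le G_{t-1}G_{t+1}$ for all $t\ge1$.
\item[(ii)] $\E\,w(u_0)\le\sum_ip(W_i)$.
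\item[(iii)] The law $\nu_1$ equals the law $\nu_0$ built from $\rho'$ in place of $\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
The group $V$ acts by isometries of $\langle\cdot,\cdot\rangle_\sigma$. So $B\mapsto B^{[K]}=\E_{v\in V}\chi_K(v)B^v$ is the orthogonal projection on the Hermitian matrices of type $K$. It commutes with $\cP$, and thus
\begin{align}\label{fourier}
\sum_v\nu_t(v)\chi_K(v)=\langle\rho^{[K]},\cP^t\rho^{[K]}\rangle_\sigma .
\end{align}
By the spectral theorem, this has the form $\sum_jc_j\lambda_j^t$ with $c_j,\lambda_j\ge0$. The function
\[
2^{-\theta w(v)}=\prod_i\Big(\tfrac{1+2^{-\theta}}2+\tfrac{1-2^{-\theta}}2(-1)^{v_i}\Big)
\]
is a non-negative combination of the $\chi_K$. So $G_t$ has the same form, and Cauchy--Schwarz gives (i).

For (ii), coordinates on which $V$ vanishes contribute nothing. For any other $i$, apply \eqref{dpi} to the partial trace onto coordinate $i$. It sends $\sigma$ to $\bar\tau_i$ and $\rho^{[\{i\}]}$ to $(\tau_i-Z_i\tau_iZ_i)/2$. By \eqref{fourier} and \eqref{bias}, $\E\,\chi_{\{i\}}(u_0)\ge1-2p(W_i)$.

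Part (iii) is the identity $\langle\rho^v,\cR\cN\rho\rangle_\sigma=\langle\cN\rho^v,\cN\rho\rangle_{\sigma'}$.
\end{proof}

\subsection{Mixing on free sets}
\begin{Def}
A set $J\subseteq[n]$ is \emph{$\kappa$-free for $Y$} if $\Ent(X_i\mid Y,X_{J\setminus\{i\}})\ge\kappa$ for all $i\in J$.
\end{Def}
Let $Y'$ be the depolarized output, which is in state $(\rho')^X$. The next lemma says that a bounded number of rounds gives $u_t$ density at least about $1/2$ on a free set, with exponentially small failure probability.

\begin{lemma}\label{mix}
For all $d$ and all $\eta,\kappa,\e\in(0,1)$ there are $t$, $n_0$ and $c>0$, depending only on these, such that the following holds. If $n\ge n_0$ and $J$ is $\kappa$-free for $Y'$, then
\[
\nu_t\{v:\ w(v_J)\le|J|/2-\e n\}\le2^{-cn}.
\]
\end{lemma}
\begin{proof}
Choose $\xi\in(0,1/2)$ with $H(\xi)\le\e^2$. Put $\zeta=\kappa\xi/4$, and let $c_0=c(d,\zeta)$ be given by Lemma \ref{typical}. Then choose $0<\gamma\le\eta/6$ so small that
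\begin{align}\label{gamma}
3\gamma+H(3\gamma/\eta)+(3\gamma/\eta)\log(d^3/\eta)<\min(2\zeta,c_0),
\end{align}
and let $t=\lceil1/\gamma\rceil$.

We first truncate $\cP$. Let $\Pi$ be the $\gamma$-typical projection of $\sigma'$, and put $\tilde\cP(B)=\cR(\Pi\,\cN(B)\,\Pi)$. This map is completely positive, does not increase the trace of a positive semidefinite matrix, and preserves types. Since $B\mapsto\Pi B\Pi$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_{\sigma'}$, the map $\tilde\cP$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\sigma$. Define $\tilde\nu_t$ by \eqref{nu} with $\tilde\cP$ in place of $\cP$. It is a non-negative measure of mass at most $1$, and the analogue of \eqref{fourier} holds.

Each state $\omega=\cN\cP^j\rho$ satisfies $\E_{v\in V}\,\omega^v=\cN\cP^j\sigma=\sigma'$. As $\Pi$ is $V$-invariant, Lemma \ref{typical} gives $\tr\omega(\Id-\Pi)\le2^{-c(d,\gamma)n}$. By Cauchy--Schwarz,
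\[
\|\omega-\Pi\omega\Pi\|_1\le\|(\Id-\Pi)\omega\|_1+\|\Pi\omega(\Id-\Pi)\|_1\le2\sqrt{\tr\omega(\Id-\Pi)} .
\]
Now $\cP^t-\tilde\cP^t=\sum_{j<t}\tilde\cP^{t-1-j}(\cP-\tilde\cP)\cP^j$, and both $\cR$ and $\tilde\cP$ contract the trace norm. Hence
\begin{align}\label{tv}
\sum_v|\nu_t(v)-\tilde\nu_t(v)|\le\|\cP^t\rho-\tilde\cP^t\rho\|_1\le2t\,2^{-c(d,\gamma)n/2}.
\end{align}

Call $K\subseteq J$ \emph{slow} if $\tilde\cP$ has a Hermitian eigenvector of type $K$ with eigenvalue at least $2^{-\gamma n}$.

\begin{claim}\label{slow}
For large $n$, at most $2^{\e^2n}$ subsets of $J$ are slow.
\end{claim}

The claim implies the lemma. Indeed, $\sum_v\tilde\nu_t(v)\chi_K(v)$ always lies in $[0,1]$. If $K\subseteq J$ is not slow, it is at most $2^{-\gamma nt}\|\rho^{[K]}\|_\sigma^2\le2^{-n}$, since $\|\rho^{[K]}\|_\sigma\le1$ by \eqref{fourier} with $t=0$. By Fourier inversion,
\[
\tilde\nu_t\{v:v_J=y\}\le2^{-|J|}\big(2^{\e^2n}+1\big)\qquad\text{for all }y\in\F_2^J .
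\]
By Hoeffding's inequality, at most $2^{|J|}e^{-2\e^2n}$ vectors $y$ have $w(y)\le|J|/2-\e n$. Together with \eqref{tv}, this gives the required bound.

\begin{proof}[Proof of Claim \ref{slow}]
Suppose not. Since $2^{\e^2n}\ge\sum_{j\le\xi n}\binom nj$, the Sauer--Shelah lemma \cite{Sauer} gives a set $J'\subseteq J$ with $|J'|\ge\xi n$, and a family $\cF$ of $2^{|J'|}$ slow sets whose intersections with $J'$ are distinct. We attach to each $K\in\cF$ a matrix with a substantial part of low degree, and then show that there is no room for so many of them.

\medskip\noindent\emph{Step 1: a slow set gives a matrix that survives noise.}
Let $B\ne0$ be Hermitian of type $K$, with $\tilde\cP B=\lambda B$ and $\lambda\ge2^{-\gamma n}$. Put $B'=\Pi\,\cN(B)\,\Pi$. Then $\|B'\|_{\sigma'}^2=\lambda\|B\|_\sigma^2$ and $\cR B'=\lambda B$, so $\|\cR B'\|_\sigma^2=\lambda\|B'\|_{\sigma'}^2$. The matrices
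\[
g_K=\sigma'^{-1/2}B'\sigma'^{-1/2},\qquad h=\cN(g_K)
\]
are Hermitian of type $K$, so their squares are $V$-invariant. Scale $B$ so that $\tr(\rho'g_K^2)=\tr(\sigma'g_K^2)=1$.

We have $g_K=\Pi g_K\Pi$, and the eigenvalues $r_j$ of $\sigma'$ on the range of $\Pi$ are within a factor $2^{2\gamma n}$ of one another. So, in an eigenbasis of $\sigma'$,
\[
\|B'\|_{\sigma'}^2=\sum_{j,k}|(g_K)_{jk}|^2\sqrt{r_jr_k}\ge2^{-\gamma n}\sum_{j,k}|(g_K)_{jk}|^2r_j=2^{-\gamma n}.
\]
The same expansion for $\sigma$, with the AM--GM inequality, gives $\|\cR B'\|_\sigma^2=\tr(h\sigma^{1/2}h\sigma^{1/2})\le\tr(\sigma h^2)$. Using \eqref{inv}, we conclude that
\begin{align}\label{stable}
\tr(\rho'g_K^2)=1,\qquad\tr\big(\rho\,\cN(g_K)^2\big)\ge2^{-2\gamma n}.
\end{align}

\medskip\noindent\emph{Step 2: such a matrix has mass in low degree.}
Let $\tau_i'=\cN_1(\tau_i)$. On complex $d\times d$ matrices, consider the Hermitian forms
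\[
(x,y)'=\tr(\tau_i'\,x^*y),\qquad(x,y)=\tr\big(\tau_i\,\cN_1(x)^*\cN_1(y)\big).
\]
The first is positive definite, and $(\Id,y)=(\Id,y)'$ for all $y$. If $(\Id,x)'=0$, then $\tr(\tau_i\cN_1(x))=0$, and therefore $\cN_1(x)=(1-\eta)(x-\tr(\tau_ix)\Id)$. Since $\tau_i'\succeq(1-\eta)\tau_i$, it follows that
\[
(x,x)\le(1-\eta)^2\tr(\tau_i\,x^*x)\le(1-\eta)(x,x)'.
\]
So there is a basis containing $\Id$ which is orthonormal for $(\cdot,\cdot)'$ and orthogonal for $(\cdot,\cdot)$, and whose other members satisfy $(x,x)\le1-\eta$.

Let $e$ range over the tensor products of these bases, and let $\deg e$ be the number of factors different from $\Id$. Put $\hat g_K(e)=\tr(\rho'e^*g_K)$. By \eqref{stable},
\[
\sum_e|\hat g_K(e)|^2=1,\qquad\sum_e(1-\eta)^{\deg e}|\hat g_K(e)|^2\ge2^{-2\gamma n}.
\]
Let $\ell=3\gamma n/\eta$, so that $(1-\eta)^\ell\le2^{-3\gamma n}$. For large $n$ we get
\begin{align}\label{lowdeg}
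\sum_{\deg e\le\ell}|\hat g_K(e)|^2\ge2^{-2\gamma n}-2^{-3\gamma n}\ge2^{-3\gamma n}.
\end{align}

Moreover $\tau_i'\succeq(\eta/d)\Id$, and each basis element $x$ has $\|x\,\tau_i'^{1/2}\|_2=1$. So $\|\tau_i'^{-1/2}x\,\tau_i'^{1/2}\|\le\sqrt{d/\eta}$. For $\deg e\le\ell$ this yields
\begin{align}\label{product}
\|g_Ke\,\rho'^{1/2}\|_2\le\|g_K\rho'^{1/2}\|_2\;\|\rho'^{-1/2}e\,\rho'^{1/2}\|\le(d/\eta)^{\ell/2}.
\end{align}

\medskip\noindent\emph{Step 3: a Bessel inequality for the $g_K$.}
Put
\[
V_0=\{v\in V:v_J=0\}\ \subseteq\ V_1=\{v\in V:v_{J\setminus J'}=0\}.
\]
For $j=0,1$ let $\sigma_j=\rho'_{V_j}$, and let $Q_j$ be its $\zeta$-typical projection.

Since $J$ is free, the coordinates in $J$ satisfy no linear relation on $V$. So $V_1$ projects onto $\F_2^{J'}$, and the $\chi_K$ with $K\in\cF$ are distinct characters of $V_1$. Hence $\tr(\sigma_1g_Kg_{K'})=0$ for distinct $K,K'\in\cF$, while $\tr(\sigma_1g_K^2)=1$ by \eqref{inv}. Also, by the chain rule and freeness,
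\[
\Ent(\sigma_1)-\Ent(\sigma_0)=|J'|-\Ent(X_{J'}\mid Y',X_{J\setminus J'})\le(1-\kappa)|J'|\le|J'|-4\zeta n .
\]

Let $\phi=Q_1Q_0\,\rho'^{1/2}$, and let $g=\sum_{K\in\cF}z_Kg_K$ with $z_K\in\C$. The matrices $g$, $Q_0$ and $Q_1$ are $V_0$-invariant. So \eqref{inv} and the definition of the typical projections give
\begin{align*}
\|g\phi\|_2^2&=\tr\big(Q_0\sigma_0Q_0\cdot Q_1g^*gQ_1\big)\le2^{-\Ent(\sigma_0)+\zeta n}\tr(Q_1g^*g)\\
&\le2^{\Ent(\sigma_1)-\Ent(\sigma_0)+2\zeta n}\tr(\sigma_1g^*g)\le|\cF|\,2^{-2\zeta n}\sum_K|z_K|^2 .
\end{align*}
A linear map and its adjoint have the same norm, and $\|e\rho'^{1/2}\|_2=1$. So, with the Hilbert--Schmidt inner product, every $e$ satisfies
\begin{align}\label{bessel}
\frac1{|\cF|}\sum_{K\in\cF}\big|\langle e\rho'^{1/2},g_K\phi\rangle\big|^2\le2^{-2\zeta n}.
\end{align}

\medskip\noindent\emph{Step 4: counting.}
Write $\Id-Q_1Q_0=(\Id-Q_1)+Q_1(\Id-Q_0)$. By Lemma \ref{typical} and \eqref{inv}, $\|\rho'^{1/2}-\phi\|_2\le2\cdot2^{-c_0n/2}$. As $g_K$ is Hermitian,
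\[
\hat g_K(e)=\langle e\rho'^{1/2},g_K\phi\rangle+\langle g_Ke\rho'^{1/2},\rho'^{1/2}-\phi\rangle .
\]
Average \eqref{lowdeg} over $K\in\cF$. Bound the two terms by \eqref{bessel} and \eqref{product}, and the number of $e$ by \eqref{count}. The result is
\[
2^{-3\gamma n}\le2^{H(3\gamma/\eta)n}d^{2\ell}\Big(2\cdot2^{-2\zeta n}+8\,(d/\eta)^\ell\,2^{-c_0n}\Big).
\]
For large $n$ this contradicts \eqref{gamma}.
\end{proof}
This completes the proof of Lemma \ref{mix}.
\end{proof}

\subsection{Proof of Proposition \ref{local}}
\emph{The set $T$.} Suppose that $J\subseteq[n]$ has $\Ent(X_J\mid Y)>\kappa n$. As long as some $i\in J$ has $\Ent(X_i\mid Y,X_{J\setminus\{i\}})<\kappa/2$, delete it from $J$. Each deletion lowers $\Ent(X_J\mid Y)$ by less than $\kappa/2$. We end with a $(\kappa/2)$-free set whose entropy, and hence whose size, exceeds $\kappa n/2$.

Starting from $[n]$, extract such sets from the unused coordinates for as long as the entropy of those coordinates exceeds $\kappa n$. This produces disjoint $(\kappa/2)$-free sets $J_1,\dots,J_r$, with $r\le2/\kappa$, whose union $T$ satisfies $\Ent(X_{T^c}\mid Y)\le\kappa n$. It remains to bound $|T|$. Suppose, for a contradiction, that $|T|>(2\alpha+\kappa)n$ along a sequence of instances with $n\to\infty$.

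\medskip\noindent\emph{The least likely weight.} Fix an integer $N>1/(\beta-\alpha)$. Choose $\eta>0$ so small that up to $N+1$ applications of $\cN_1$ raise the bit error rate of each channel in the family by at most $(\beta-p)/2$. For $1\le s\le N+1$ the states $\cN_1^s\tau_i$ are positive definite. Let $u_{s,t}$ be the random codewords that Section \ref{secchain} builds from them. Pass to a subsequence along which
\[
\varphi_{s,t}(\theta)=\lim_{n\to\infty}-\frac1{\theta n}\log\E\,2^{-\theta w(u_{s,t})}\ \in[0,1]
\]
exists for all $s$, $t$ and rational $\theta>0$. By the power mean inequality, $\varphi_{s,t}$ is non-increasing. Put
\[
\mu_{s,t}=\lim_{\theta\downarrow0}\varphi_{s,t}(\theta)=\sup_\theta\varphi_{s,t}(\theta).
\]
These numbers have the following properties, for $0\le x\le 1$.
\begin{itemize}
\item[(a)] The sequence $\mu_{s,t}$ is concave in $t$, and $\mu_{s,1}=\mu_{s+1,0}$ for $s\le N$. This is Lemma \ref{chain}(i) and (iii).
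\item[(b)] $\mu_{s,0}\le(p+\beta)/2<\beta$, by Lemma \ref{chain}(ii) and Jensen's inequality.
\item[(c)] If $\mu_{s,t}>x$, then $\Pr(w(u_{s,t})\le xn)$ is exponentially small. This is Markov's inequality, at a $\theta$ with $\varphi_{s,t}(\theta)>x$.
\item[(d)] If $\Pr(w(u_{s,t})<xn)\le2^{-cn}$ for some $c>0$ and all large $n$, then $\mu_{s,t}\ge x$. Indeed, $\E\,2^{-\theta w(u_{s,t})}\le2\cdot2^{-\theta xn}$ for $\theta\le c$.
\end{itemize}

\medskip\noindent\emph{The annulus cannot be crossed.} Since $u_{s,t}\in V$, the events $w(u_{s,t})\le\alpha n$ and $w(u_{s,t})<\beta n$ coincide. By (c) and (d), no $\mu_{s,t}$ lies in $(\alpha,\beta)$. By (a),
\[
\sum_{s=1}^N(\mu_{s,1}-\mu_{s,0})=\mu_{N+1,0}-\mu_{1,0}\le1 .
\]
Fix $s\le N$ with $\mu_{s,1}-\mu_{s,0}\le1/N$. By concavity, $\mu_{s,t+1}-\mu_{s,t}\le1/N<\beta-\alpha$ for every $t$. Starting from (b), induction gives
\begin{align}\label{trapped}
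\mu_{s,t}\le\alpha\qquad\text{for all }t\ge0 .
\end{align}

\medskip\noindent\emph{The contradiction.} The sets $J_j$ remain $(\kappa/2)$-free when $\cN^{s+1}$ is applied to $Y$. Use Lemma \ref{mix} on each of them, with $\kappa/2$ in place of $\kappa$ and with $\e=\kappa^2/8$. It gives a constant $t$ such that, except with exponentially small probability,
\[
w(u_{s,t})\ge\sum_{j=1}^r\Big(\frac{|J_j|}2-\e n\Big)\ge\frac{|T|}2-\frac{\kappa n}4>\Big(\alpha+\frac\kappa4\Big)n .
\]
By (d), $\mu_{s,t}\ge\alpha+\kappa/4$. This contradicts \eqref{trapped}. \qed

\section{Counter-examples to two stronger statements}\label{counter}
First, Theorem \ref{main} does not extend to non-linear sets. The vectors of weight less than $\alpha n/2$ form a set of size $2^{H(\alpha/2)n-o(n)}$ with no distance in $[\alpha n,\beta n]$. For the annulus of Example \ref{ex2}, this set has rate above $0.529$, whereas subspaces have rate below $0.371$ for large $n$.

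Second, Claim \ref{exchange} says that shortening $V$ on slightly more than $\alpha n$ coordinates leaves a code with only $o(n)$ bits of uncertainty at the output of $W$. One might hope to get a code of distance $\beta n$ from such a shortening and $o(n)$ further parity checks, which would prove \eqref{conj}. This is possible when $\beta\ge2\alpha$. The factor $2$ cannot be lowered.

\begin{prop}\label{noshort}
Fix $1<r<2$, let $\alpha>0$ be small enough in terms of $r$, and let $\beta=r\alpha$. There is $c>0$ such that, for all large $n$, some subspace $V$ misses $A(\alpha n,\beta n,n)$ and has the following property. For every set $I$ of at most $2\alpha n$ coordinates, $\{v\in V:v_I=0\}$ contains a subspace of dimension at least $cn$ in which all weights are below $\alpha n$.
\end{prop}
\begin{proof}
Fix $y$ with $r/(r+2)<y<1/2$. Put $R=(1-H(y))/2$, and assume that $\alpha<R/8$. Let $k$ be the largest integer with $(1-y)k<\alpha n$. Since $2y/(1-y)>r$, we have $2yk>\beta n$ for large $n$.

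By the union bound for a random generator matrix, there is a code of length $k$ and dimension $\lfloor Rk\rfloor$ whose non-zero weights all lie in $[yk,(1-y)k]$. Let $V$ be the direct sum of $\lfloor n/k\rfloor$ copies of it on disjoint blocks of coordinates. A vector of $V$ supported in one block has weight below $\alpha n$, and every other vector of $V$ has weight above $\beta n$.

The blocks cover at least $n/2$ coordinates, so one of them meets $I$ in at most $4\alpha k\le Rk/2$ coordinates. The vectors of that block which vanish on $I$ form a subspace of dimension at least $Rk/2-1$.
\end{proof}
These subspaces are far from optimal, so they do not contradict \eqref{conj}.

\section{Future work}
The main question is whether $\Hpg$ can be replaced by $\tilde H$ in Theorem \ref{main}. By Proposition \ref{noshort}, shortening an arbitrary kernel and adding $o(n)$ checks will not achieve this. It would already be interesting to know whether tightness of the GV bound for linear codes implies \eqref{conj}.

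The proof gives no useful estimate for the term $o(n)$, and it needs $\beta-\alpha$ to be fixed. The counter-example of \cite{AABS} shows that some condition on the annulus is necessary. A quantitative version of the concavity argument might show how slowly the width can grow.

Finally, Proposition \ref{local} allows a different channel on each coordinate. This may help with kernels that avoid several annuli, and with classes that are not invariant under permutations.

\begin{thebibliography}{99}

\bibitem{AABS} E.~Abbe, N.~Alon, A.~S.~Bandeira and C.~Sandon, \emph{Linear Boolean classification, coding and ``the critical problem''}, arXiv:1401.6528.

\bibitem{AG} O.~Alrabiah and V.~Guruswami, \emph{Binary code rate bounds via classical--quantum channels}, arXiv:2608.09347.

\bibitem{AM} A.~Anshu and T.~Metger, \emph{Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations}, arXiv:2209.02715.

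\bibitem{BCZ} L.~Bassalygo, G.~Cohen and G.~Z\'emor, \emph{Codes with forbidden distances}, Discrete Math. \textbf{213} (2000), 3--11.

\bibitem{CR} H.~H.~Crapo and G.-C.~Rota, \emph{On the foundations of combinatorial theory: Combinatorial geometries}, MIT Press, 1970.

\bibitem{EFIN} H.~Enomoto, P.~Frankl, N.~Ito and K.~Nomura, \emph{Codes with given distances}, Graphs Combin. \textbf{3} (1987), 25--38.

\bibitem{FR} P.~Frankl and V.~R\"odl, \emph{Forbidden intersections}, Trans. Amer. Math. Soc. \textbf{300} (1987), 259--286.

\bibitem{FW} P.~Frankl and R.~M.~Wilson, \emph{Intersection theorems with geometric consequences}, Combinatorica \textbf{1} (1981), 357--368.

\bibitem{Gam} D.~Gamarnik, \emph{The overlap gap property: A topological barrier to optimizing over random structures}, Proc. Natl. Acad. Sci. USA \textbf{118} (2021).

\bibitem{GJL} W.~Gay, F.~G.~Jeronimo and L.~Liu, \emph{The honeycomb framework for code bounds}, arXiv:2608.20287.

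\bibitem{KLS} J.~Kahn, N.~Linial and A.~Samorodnitsky, \emph{Inclusion-exclusion: exact and approximate}, Combinatorica \textbf{16} (1996), 465--477.

\bibitem{KL} P.~Keevash and E.~Long, \emph{Frankl--R\"odl-type theorems for codes and permutations}, Trans. Amer. Math. Soc. \textbf{369} (2017), 1147--1162.

\bibitem{MRRW} R.~J.~McEliece, E.~R.~Rodemich, H.~Rumsey and L.~R.~Welch, \emph{New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities}, IEEE Trans. Inform. Theory \textbf{23} (1977), 157--166.

\bibitem{OW} T.~J.~Osborne and A.~Winter, \emph{A quantum generalisation of Talagrand's inequality}, online research notes, 2009.

\bibitem{Petz} D.~Petz, \emph{Sufficiency of channels over von Neumann algebras}, Quart. J. Math. \textbf{39} (1988), 97--108.

\bibitem{Sal1} A.~Salmon, \emph{The half-rate linear programming bound for binary codes is $\frac12-\frac1\pi$}, arXiv:2609.03736.

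\bibitem{Sal2} A.~Salmon, \emph{The rate of the Delsarte bound for binary codes and spheres}, arXiv:2610.21263.

\bibitem{Sauer} N.~Sauer, \emph{On the density of families of sets}, J. Combin. Theory Ser. A \textbf{13} (1972), 145--147.

\bibitem{Sid} A.~Sidorenko, \emph{On generalized Erd\H{o}s--Ginzburg--Ziv constants for $\mathbb Z_2^d$}, arXiv:1808.06555.

\bibitem{Wilde} M.~M.~Wilde, \emph{Quantum information theory}, 2nd ed., Cambridge University Press, 2017.

\end{thebibliography}
\end{document}
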